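# Verifying Tight Logic Programs with Induction and Finiteness Axioms: Limits and Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system ANTHEM verifies a tight logic program without private recursion by deriving a first-order sentence from axioms, which the user may supplement. This paper investigates which axioms are needed. For every $k$, we exhibit a correct program whose admissible inputs are all finite and which cannot be verified from true arithmetic together with all axiom schemata of arity at most $k$ that are sound for finite interpretations. This holds for every order of the symbolic constants.

We then consider correctness for all orders at once, on interpretations whose atoms contain finitely many integers, with the valid facts about built-in symbols taken as given. In this setting, we characterize the claims that can be proved by induction. We show that induction is complete if atoms have at most one symbolic argument and there is no greatest symbolic constant. It becomes complete for all claims in this setting when one auxiliary predicate numbers the symbolic constants. The negative result is based on a switching lemma for parity constraints on grids.

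## 1 Introduction

Program completion (Clark 1978) turns questions about logic programs into questions about first-order theories. Fandinno et al. (2020) used it to verify programs in answer set programming. Their system ANTHEM forms a sentence from a program and a specification and asks the prover VAMPIRE to derive it from axioms. One of their two examples succeeded only after an induction axiom had been added by hand. The current system accepts lemmas, explicit definitions and inductive lemmas from the user (Fandinno et al. 2025).

What else may have to be added? Gödel's theorem excludes a complete effective list of axioms, but that is a fact about arithmetic. As in Cook's (1978) analysis of Hoare logic, we therefore treat all truths of arithmetic as given. The question is whether induction is then enough and, if not, whether a few more schemata close the gap. Natural candidates are principles saying that the input is finite.

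Consider, for instance, the following program, where $\mathbf X,\mathbf Y,\mathbf Z$ are $r$-tuples of variables:

$$
\begin{aligned}
\mathit{inner}(\mathbf X)&\leftarrow \mathit{link}(\mathbf X,\mathbf Y)\wedge \mathit{link}(\mathbf X,\mathbf Z)\wedge Y_i\ne Z_i\qquad(i=1,\dots,r),\\
\mathit{stop}(\mathbf X)&\leftarrow \mathit{link}(\mathbf X,\mathbf Y)\wedge \mathit{not}\ \mathit{inner}(\mathbf X)\wedge \mathit{not}\ \mathit{start}(\mathbf X).
\end{aligned}\tag{1}
$$

Its input is a graph of degree at most 2, with one end of a path marked by $\mathit{start}$. It outputs the other ends of paths. If the graph is finite, the output is nonempty.

We prove that no collection of sound schemata of bounded arity establishes this property for all $r$ (Theorem 1). The collection may be infinite and undecidable, and it may rely on the finiteness of the input. For interpretations with finitely many integers, we then determine what induction proves (Theorems 2 and 3). We also show that one axiom, about one new predicate, removes the obstacle (Theorem 4).

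## 2 Review: Programs and Specifications

We follow Fandinno et al. (2020). *Precomputed terms* are numerals, symbolic constants, $\mathit{inf}$ and $\mathit{sup}$. We identify numerals with integers. A total order on precomputed terms is *admissible* if $\mathit{inf}$ is least, $\mathit{sup}$ is greatest, and the numerals are ordered as usual and precede the symbolic constants. The semantics of programs assumes that some admissible order has been chosen.

An *io-program* $\Omega$ consists of rules, placeholders, input predicate symbols and output predicate symbols. Input and output symbols are *public*, and the others are *private*. We regard placeholders as names only, not as elements of the universe. The remaining symbolic constants are called *symbols*.

Formulas have general variables $X,Y,Z$ and integer variables $I,J,N$; the second sort is a subsort of the first. The *built-in* part of the signature consists of the precomputed terms, $+,-,\times$ and the comparisons. The signature also contains the placeholders and all public predicate symbols. A *standard interpretation* gives the built-in part its intended meaning for some admissible order. It is *finite* if finitely many public atoms are true in it. A sentence is *valid* if it holds in all standard interpretations for all admissible orders.

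A specification includes sentences $A$ (the assumptions) and $S$ (the specs). The program *implements* it if, on inputs satisfying $A$, the public parts of its stable models are exactly the models of $S$. The program is *tight* if its predicate dependency graph has no positive cycle. It *uses private recursion* if that graph has a cycle of private symbols or a private symbol heads a choice rule.

By Theorems 2 and 3 of Fandinno et al. (2020), a tight io-program without private recursion implements the specification iff

$$A\to(\mathrm{COMP}(\Omega)\leftrightarrow S)\tag{2}$$

holds in all standard interpretations for the chosen order. The completion $\mathrm{COMP}(\Omega)$ defines the private symbols explicitly. After substituting these definitions, (2) is a first-order sentence, the *verification condition*. The axiom sets below are closed under substitution, so keeping private symbols or adding other explicit definitions would not affect our results.

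We take $\bot,\to,\exists,=,<$ as primitive and use the usual complete Hilbert calculus. Its axioms are the tautologies, the equality axioms for atomic formulas, and $F[t/X]\to\exists XF$. Its rules are modus ponens and the rule that infers $\exists XF\to G$ from $F\to G$ when $X$ is not free in $G$. The quantifier postulates apply to both sorts. An axiom with free variables stands for its universal closure.

## 3 Main Lemma

The lemma in this section is the combinatorial part of the proof of Theorem 1.

The *grid of side* $\ell\ge2$ has vertices $\{1,\dots,\ell\}^2$ and the usual horizontal and vertical edges. Let $o$ be the corner $(1,1)$. Sets of edges and sets of vertices are added modulo 2. For a set $x$ of edges, $\partial x$ is the set of vertices of odd degree in $x$. The equation $\partial x=\{o\}$ has no solution. The members of the nonempty set

$$\mathcal X_v=\{x:\partial x=\{o\}+\{v\}\}$$

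satisfy it everywhere except at the vertex $v$.

Let $\Phi$ be a set of fewer than $\ell$ edges. Some row and some column contain no edge of $\Phi$, and all such rows and columns lie in one component of the grid without $\Phi$. The vertices of that component are *free for* $\Phi$. Adding a path that avoids $\Phi$ shows that $\{x\cap\Phi:x\in\mathcal X_v\}$ is the same for all free $v$.

A *condition* is a Boolean function of $x$. Its *support* is the set of edges on which it depends. A condition whose support $\Phi$ has fewer than $\ell$ edges is *generic* if it is true throughout $\mathcal X_v$ for the vertices $v$ free for $\Phi$. The condition $\bot$ is not generic. A vertex free for a set is free for its subsets, so we have:

**(G1)** If generic conditions $g_1,\dots,g_j$ jointly imply $g$, and the union of the supports of $g,g_1,\dots,g_j$ has fewer than $\ell$ edges, then $g$ is generic.

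Now let $\ell=s\ell'$. Divide the grid into $s\times s$ blocks, viewed as the vertices of the *small grid* of side $\ell'$. A *random restriction* $\rho$ is formed as follows.

- In each block $B$, choose a center $\pi(B)$ uniformly and independently.
- For each edge $e=\{B,B'\}$ of the small grid, with $B$ lexicographically first, form a path $P_e$. It starts at $\pi(B)$, follows that row to the column of $\pi(B')$, and follows that column to $\pi(B')$.
- Choose $x_0$ uniformly from $\mathcal X_{\pi(o)}$. For a set $y$ of edges of the small grid, put $\rho(y)=x_0+\sum_{e\in y}P_e$.

For fixed centers and fixed $y\in\mathcal X_v$, the set $\rho(y)$ is uniformly distributed in $\mathcal X_{\pi(v)}$. We write $g\rho$ for the composition of a condition $g$ with $\rho$.

**(G2)** If the support of $g$ has at most $t$ edges, then the support of $g\rho$ has at most $4t$. If, in addition, $g$ is generic and $\ell'>5t$, then $g\rho$ is generic.

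Indeed, every edge lies on at most four paths. For the second claim, choose a row of the small grid that contains no edge of the support of $g\rho$ and whose $s$ rows in the large grid contain no edge of the support of $g$. For $v$ in that row, both $v$ and $\pi(v)$ are free.

**Main Lemma.** *For all natural numbers $t$ and $C$, there is $c$ such that the following holds for all sufficiently large $s$ and all $\ell'\ge s$. Let $(g_i)$ be any family of conditions on the grid of side $s\ell'$, each with a support of at most $t$ edges. With probability at least $1-s^{-C}$, there is a set $J$ of at most $c$ indices such that all the conditions*

$$g_i\rho\to\bigvee_{j\in J}g_j\rho$$

*are generic.*

All remaining proofs are given in Appendix A.

## 4 Axiom Schemata

### 4.1 Finitely Sound Schemata

A *schema* is a sentence formed from the built-in signature, predicate *letters*, and a special unary symbol $\mathit{dom}$. Its *arity* is the largest arity of its letters. An *instance* is obtained in three steps:

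1. Substitute formulas for the letters. These formulas may have additional free variables.
2. Replace $\mathit{dom}(X)$ by the disjunction of all formulas $\exists\mathbf Y\mathbf Z\,p(\mathbf Y,X,\mathbf Z)$ with $p$ public.
3. Take the universal closure.

A schema is *finitely sound* for an admissible order if its instances hold in all finite standard interpretations for that order. Every true sentence of the built-in signature is such a schema. So are induction,

$$P(0)\wedge\forall I\,(I\ge0\wedge P(I)\to P(I+1))\to\forall I\,(I\ge0\to P(I)),\tag{3}$$

and the principle that every nonempty subset of $\mathit{dom}$ has a least element. The pigeonhole and parity principles for $\mathit{dom}$ are finitely sound schemata of arity 2.

### 4.2 Incompleteness

Let $\Omega_r$ be the io-program with rules (1), the output symbol $\mathit{stop}/r$, and the input symbols $\mathit{link}/2r$, $\mathit{start}/r$, $\mathit{level}/2$, $\mathit{part}/2$. It is tight and does not use private recursion. Its specification has three first-order assumptions.

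- **(A1)** The relation $\mathit{link}$ is an undirected graph without loops on $r$-tuples, and each tuple has at most two neighbors.
- **(A2)** Exactly one tuple satisfies $\mathit{start}$, and it has exactly one neighbor.
- **(A3)** For some integer $N$, the relation $\mathit{level}$ is a function from a set of symbols, called *objects*, into $\{1,\dots,N\}$. All arguments of true $\mathit{link}$, $\mathit{start}$ and $\mathit{part}$ atoms are objects. The parts of an object have lower levels than the object, and distinct objects have distinct sets of parts.

Assumption (A3) serves only to make the input finite: by induction, each level contains finitely many objects.

There are two specs. The first says that $\mathit{stop}$ holds exactly for the tuples that have one neighbor and do not satisfy $\mathit{start}$. The second is $\exists\mathbf X\,\mathit{stop}(\mathbf X)$.

**Theorem 1.** *Let $k\ge1$ and $r=2k+3$, and fix any admissible order. The program $\Omega_r$ implements its specification, and every input satisfying the assumptions is finite. Its verification condition is not entailed by the instances of all finitely sound schemata of arity at most $k$.*

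In particular, no finite list of finitely sound schemata makes the method complete relative to arithmetic. If (A3) is dropped, the verification condition still holds in all finite standard interpretations, and it is still not entailed.

The proof places a grid of side $m^{k+1}$ on the tuples formed from $m$ objects. The Main Lemma eliminates the quantifiers of a supposed derivation while leaving a grid of side $m^{k+1/2}$. An instance of a $k$-ary schema depends on only $m^{k+o(1)}$ of its edges. These are too few to expose the failure of the parity constraints.

## 5 Induction

Let $\mathrm{IND}$ consist of all instances of (3) and all valid sentences that contain no predicate symbols other than comparisons. It includes true arithmetic.

Placeholders can be replaced by universally quantified variables. Symbolic constants can be replaced by universally quantified variables that are assumed to be distinct symbols. This changes neither validity nor entailment from $\mathrm{IND}$, because a model of $\mathrm{IND}$ remains a model when these constants are reinterpreted accordingly. In Sections 5 and 6, we therefore omit them from the signature.

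Let $\mathit{Bd}(N)$ say that $N\ge0$ and that all integer arguments of true public atoms lie between $-N$ and $N$. Let $\mathit{Bd}$ be $\exists N\,\mathit{Bd}(N)$. We study claims $\mathit{Bd}\to F$, where $F$ is any sentence, such as a verification condition. These claims cover all finite interpretations and also allow infinitely many symbols in atoms.

The hypothesis $\mathit{Bd}$ can be dropped from (2) whenever it follows both from $A\wedge\mathrm{COMP}(\Omega)$ and from $A\wedge S$. This is so for $\Omega_r$ and for the square root example of Fandinno et al. (2020). It is also so for their exact cover example if the elements of the sets are assumed to be symbols.

### 5.1 Partial Grounding

For a fixed $N\ge0$, we eliminate the integers from a formula and keep its quantifiers over symbols. A *binding* $\beta$ maps each integer variable to a numeral, and each general variable to a numeral, $\mathit{inf}$, $\mathit{sup}$ or itself. The term $\beta t$ results from applying $\beta$ to $t$ and evaluating arithmetic operations. The formula $[F]_\beta$ is defined recursively.

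- A comparison of $t_1$ and $t_2$ is kept if $\beta t_1$ and $\beta t_2$ are variables. Otherwise, it becomes its truth value, with variables counted as symbols.
- An atom $p(\mathbf t)$ becomes $\bot$ if $\beta\mathbf t$ includes an integer outside $\{-N,\dots,N\}$. Otherwise, it becomes $p(\beta\mathbf t)$, where the terms other than variables, and their positions, count as part of the name of the predicate.
- The translation commutes with $\bot$ and $\to$.
- $[\exists I\,F]_\beta$ is the disjunction of the set of formulas $[F]_{\beta[I\mapsto i]}$, for all integers $i$.
- $[\exists X\,F]_\beta$ is the disjunction of the set consisting of $\exists X[F]_{\beta[X\mapsto X]}$ and the formulas $[F]_{\beta[X\mapsto a]}$, for all precomputed terms $a$ other than symbols.

By induction on $F$, only finitely many formulas $[F]_\beta$ arise as $\beta$ varies. Thus all the disjunctions are finite. For fixed $F$, the formula $[F]_\beta$ is an arithmetically definable function of $N$ and $\beta$. If $F$ is a sentence, we denote it by $F^N$.

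A *derivation* of $F^N$ is a one-sorted derivation from the axioms of strict linear order and the sentences "there are at least $j$ elements." A formula or a derivation has *width at most* $q$ if it uses only the variables $X_1,\dots,X_q$ and its quantifier depth is at most $q$.

**Theorem 2.** *For every sentence $F$:*

*(a) $\mathit{Bd}\to F$ is valid iff, for every $N$, there is $q$ such that $F^N$ has a derivation of width at most $q$.*

*(b) $\mathit{Bd}\to F$ is entailed by $\mathrm{IND}$ iff there is $q$ such that, for every $N$, $F^N$ has a derivation of width at most $q$.*

Thus induction fails on a correct claim exactly when the reasoning about symbols must become wider as the integers grow. By Theorem 1, this can happen.

The left-to-right half of (b) uses only two properties of (3): it is valid, and it has no general variables. Hence other schemata with these properties, such as transfinite induction along arithmetical well-orders, yield no new claims $\mathit{Bd}\to F$.

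### 5.2 Atoms with One Symbolic Argument

Let $\mathit{Mon}$ say that no true public atom has symbols in two argument positions and that the set of symbols is nonempty and has no greatest element. Both examples of Fandinno et al. (2020) meet the restriction on atoms.

**Theorem 3.** *For every sentence $F$, the sentence $\mathit{Bd}\wedge\mathit{Mon}\to F$ is valid iff it is entailed by $\mathrm{IND}$.*

## 6 Numbering the Symbolic Constants

The axioms in Theorem 1 belong to the signature of the specification. We now add a binary predicate $\mathit{num}$ and the axiom

> $\mathit{num}$ is a bijection between the symbols and the nonnegative integers.

Every standard interpretation can be expanded to satisfy it. Let $\mathrm{IND}^+$ consist of this axiom, $\mathrm{IND}$, and the instances of (3) that contain $\mathit{num}$. Let $\mathit{Fin}$ say that $\mathit{Bd}$ holds and that the numbers assigned to the symbols in true public atoms are bounded.

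**Theorem 4.** *For every sentence $F$ that does not contain $\mathit{num}$:*

*(a) $\mathit{Bd}\to F$ is valid iff it is entailed by $\mathrm{IND}^+$.*

*(b) $F$ holds in all finite standard interpretations for all admissible orders iff $\mathrm{IND}^+$ entails $\mathit{Fin}\to F$.*

In particular, $\mathrm{IND}^+$ verifies all the programs $\Omega_r$.

The hypothesis $\mathit{Bd}$ cannot be omitted from (a). Validity of arbitrary sentences includes truth of the statements $\forall P\,F(P)$ of second-order arithmetic, so it is $\Pi^1_1$-hard. The consequences of $\mathrm{IND}^+$ are enumerable relative to true arithmetic.

## 7 Conclusions

We have obtained three kinds of results. First, finitely sound schemata of bounded arity cannot complete the verification method, whatever the order of the symbolic constants. Second, for claims $\mathit{Bd}\to F$, induction has an exact proof-theoretic description, and it is complete under $\mathit{Mon}$. Third, a numbering of the symbols makes it complete for all such claims. Theorems 2–4 concern arbitrary sentences, so they also apply to the first-order conditions for external equivalence of Fandinno et al. (2023). For strong equivalence, Fandinno and Lifschitz (2023) obtain completeness by means of infinitary rules; the derivations considered here are finite.

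The closest predecessors of Theorem 1 are in proof complexity. Ajtai (1990) showed that the parity principle does not follow from bounded induction and the pigeonhole schema. Theorem 1 excludes all finitely sound principles of a given arity at once, including parity itself. Our restrictions are a simplified form of Håstad's (2021) restrictions for grids. The case analysis in the Main Lemma follows Furst et al. (1984). Assigning local functions to the formulas of a proof is the method of Pitassi et al. (1993) and Krajíček et al. (1995).

Partial grounding is a relative of the translation of Paris and Wilkie (1985). Theorem 3 uses the composition method for linear orders (Shelah 1975), and Theorem 4 uses the classical link between induction and reflection (Kreisel and Lévy 1968). For imperative programs, Bergstra and Tucker (1984) found that unconnected sorts obstruct completeness, and Harel (1979) obtained completeness by assuming that finite sequences can be coded.

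Two questions remain open. The arity of the predicates of $\Omega_r$ grows with $k$, and we do not know whether finitely many schemata suffice for the finite interpretations of each fixed signature. Also, our results concern the existence of proofs. We have not tested whether the numbering axiom helps VAMPIRE find them.

## Appendix A Proofs

### A.1 Main Lemma

A *cube* is a conjunction of conditions $e\in x$ and $e\notin x$ on distinct edges. It is *possible* if its negation is not generic. Cubes are *separated* if no unit square of the grid meets the supports of two of them.

**Lemma 1.** *Consider $L$ separated possible cubes, each with at most $t<\ell$ edges. For every vertex $v$, a uniformly random $x\in\mathcal X_v$ satisfies none of them with probability at most $(1-2^{-t})^{L-t}$.*

*Proof.* The sets $x$ with $\partial x=\emptyset$ form a vector space spanned by the unit squares, and $\mathcal X_v$ is a coset of it. We can therefore sample $x$ by starting from a fixed member of $\mathcal X_v$ and adding each unit square independently with probability $1/2$. The restrictions of $x$ to the supports of the cubes are then independent, and each is uniform on its range. If $v$ is free for the support of a possible cube, that cube holds with probability at least $2^{-t}$.

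Fix $t+1$ consecutive rows that include the row of $v$. For each cube, one of these rows contains no edge of its support. So $v$ is free for that support unless the support contains one of the $t$ edges joining these rows in the column of $v$. The supports are disjoint, so there are at most $t$ exceptions. ∎

**Lemma 2.** *Let $H$ be a set of edges of the large grid, and let $c\ge1$. With probability at least $1-(5|H|/s)^c$, fewer than $4c$ paths $P_e$ meet $H$.*

*Proof.* Fix an endpoint of each edge $f\in H$. Call a block *near* $f$ if it contains that endpoint or is adjacent to the block containing it. At most five blocks are near $f$. Mark a block $B$ if it is near some $f\in H$ that lies on the row or the column of $\pi(B)$.

Blocks are marked independently, with probabilities whose sum is at most $5|H|/s$. Hence $c$ or more blocks are marked with probability at most $(5|H|/s)^c$. If $P_e$ meets $H$, an endpoint of $e$ is marked. Each block is an endpoint of at most four edges. ∎

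*Proof of the Main Lemma.* Each $g_i$ is a disjunction of cubes with at most $t$ edges, so it suffices to treat families of cubes. We use induction on $t$, for all $C$ simultaneously. By (G1) and (G2), cubes that are not possible can be discarded. If the family is empty or includes the empty cube, the claim is trivial. This covers $t=0$.

Let $t\ge1$, and put

$$L=t+\lceil2^t(C+1)\ln s\rceil,\qquad c_1=4(C+2).$$

By Lemma 2, a fixed set $H$ of $O(\log s)$ edges has the following property, except with probability $s^{-C-1}$:

$$\text{fewer than }c_1\text{ paths meet }H.\tag{4}$$

Choose a maximal separated subfamily.

*Case 1: it has at least $L$ members.* Take $L$ of them, and let $H$ be the union of their supports. Fix centers satisfying (4), and let $K=\{e:P_e\text{ meets }H\}$. Choose at most $2^{c_1}$ sets $y\in\bigcup_v\mathcal X_v$ that represent all intersections $y\cap K$ occurring in this union.

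For each chosen $y$, the set $\rho(y)$ is uniform in some $\mathcal X_u$. By Lemma 1, it satisfies one of the $L$ cubes, except with probability $s^{-C-1}$. Let $J$ index one such cube for each $y$. Since $\rho(y)\cap H$ depends only on $y\cap K$, the condition $\bigvee_{j\in J}g_j\rho$ is true on every $\mathcal X_v$. All the required implications are therefore generic. The probability of failure is at most $(1+2^{c_1})s^{-C-1}\le s^{-C}$.

*Case 2: it has fewer than $L$ members.* Let $H$ consist of the edges of all unit squares that meet their supports. Then $|H|\le7tL$, so $2^{|H|}\le s^{C'}$ for an integer $C'$ depending only on $t$ and $C$. By maximality, every cube $g_i$ has an edge in $H$. Let $g_i^-$ be the result of deleting its conjuncts on $H$.

For each $\gamma\subseteq H$, consider the cubes $g_i^-$ such that $g_i$ is compatible with $x\cap H=\gamma$. Apply the induction hypothesis to this family, with $C+C'+1$ in place of $C$. Except with probability $2s^{-C-1}$, we obtain a set $J_\gamma$ for every $\gamma$, and (4) holds.

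By (4), $\rho(y)\cap H$ takes at most $2^{c_1}$ values $\gamma$. Let $J$ be the union of the corresponding sets $J_\gamma$. Fix $i$. For each of these values $\gamma$ that is compatible with $g_i$, the condition

$$g_i^-\rho\to\bigvee_{j\in J_\gamma}g_j^-\rho$$

is generic. Together, these conditions imply $g_i\rho\to\bigvee_{j\in J}g_j\rho$, which is thus generic by (G1). ∎

### A.2 Theorem 1

The completion of $\Omega_r$ is equivalent to the first spec. Under the assumptions, the graph is finite, so the path beginning at the start tuple has a second end. This gives the second spec. Hence $\Omega_r$ implements its specification.

Let $\Gamma$ consist of the parts of (A2) and (A3) that do not mention $\mathit{link}$, together with the following formulas:

- $\mathit{link}(\mathbf X,\mathbf Y)\to\mathit{link}(\mathbf Y,\mathbf X)$, $\neg\mathit{link}(\mathbf X,\mathbf X)$ and $\neg\mathit{stop}(\mathbf X)$;
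- if $\mathit{link}(\mathbf X,\mathbf Y)$, then the members of $\mathbf X$ are objects;
- if $\mathit{start}(\mathbf X)$, then $\mathbf X$ has exactly one neighbor;
- if $\neg\mathit{start}(\mathbf X)$, then $\mathbf X$ has no neighbors or exactly two.

The set $\Gamma$ entails the assumptions, the completion and the negation of the second spec.

Suppose that the verification condition is entailed by the instances. Then there is a derivation $\Delta$ of $\bot$ from $\Gamma$ and finitely many instances, taken without their universal closures. By adding tautologies, we may assume that the formulas substituted for the letters and for $\mathit{dom}$ occur in $\Delta$. Let $\Delta$ have $w$ variables and quantifier depth at most $q$, where $q\ge1$. Let $s$ be large, and put $m=s^{2q}$. Below, "bounded" means bounded independently of $s$.

**Grounding.** Choose a set $D=\{a_0,\dots,a_{m-1}\}$ of symbols that do not occur in $\Delta$. Let $a_i$ be a part of $a_j$ if the coefficient of $2^i$ in the binary expansion of $j$ is 1. Let the level of $a_j$ be the least $h$ with $j<T_h$, where $T_1=1$ and $T_{h+1}=2^{T_h}$. These relations are as required in (A3). The largest level $n$ satisfies $T_{n-1}<m$. Consequently, any tower of exponentials of fixed height, applied to a polynomial in $n$, is $m^{o(1)}$.

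Take the grid of side $m^{k+1}$. Represent its edges, and an additional node $*$, by distinct members of $D^r$. This is possible because $r=2k+3$.

Given a set $x$ of edges, form a list at each grid vertex. It contains the incident edges that belong to $x$, in a fixed order, preceded by $*$ if the vertex is $o$. Link the first entry with the second and the third with the fourth, when these entries exist.

If $x\in\mathcal X_v$, all lists except the one at $v$ have even length. So $*$ has exactly one neighbor unless $v=o$. An edge $e\in x$ has exactly two neighbors unless $v\in e$. Other tuples have none.

For a subformula $F$ of $\Delta$ and an assignment $\sigma$ of precomputed terms to the variables of $\Delta$, respecting sorts, define a propositional formula $\mathit{gr}(F,\sigma)$. Its variables are the statements $e\in x$.

- Comparisons, $\mathit{level}$ atoms and $\mathit{part}$ atoms become their truth values.
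- A $\mathit{start}$ atom is true only for $*$, and $\mathit{stop}$ atoms are false.
- If two nodes can occur in a common list, their $\mathit{link}$ atom becomes a formula expressing that they are linked. It uses at most four variables. All other $\mathit{link}$ atoms become $\bot$.
- The translation commutes with $\bot$ and $\to$. An existential formula becomes the disjunction of the *set* of groundings of its instances.

Substituting a term for a variable has the same effect on the grounding as assigning the value of that term to the variable.

**Lemma 3.** *The assignments fall into at most $m^{w+o(1)}$ classes such that $\mathit{gr}(F,\sigma)$ depends only on $F$ and the class of $\sigma$. Each class is definable with parameters in the built-in signature. If the values of all but $k$ variables are fixed, at most $m^{k+o(1)}$ classes occur.*

*Proof.* Cut the precomputed terms into $O(m)$ *pieces*. The members of $D$, the symbolic constants of $\Delta$, $\mathit{inf}$ and $\mathit{sup}$ are singleton pieces. The nonempty intervals between them are the other pieces.

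Regard each piece as an ordered structure. On the piece containing the integers, add the integer sort and the relations defined by $t=t'$ and $t<t'$. Here $t$ and $t'$ range over the variables and integer terms of $\Delta$ and the numerals $1,\dots,n$. These are $O(n^2)$ relations of bounded arity.

Call two assignments *$j$-equivalent* if they send each variable to the same piece and, in every piece, their tuples are equivalent in the $j$-round Ehrenfeucht–Fraïssé game. They then give the same grounding to each subformula of quantifier depth at most $j$. For atomic formulas, this follows from the choice of relations. For a quantifier, a new value is answered within its own piece, so the two sets of groundings coincide.

We use the classes of $q$-equivalence. In each piece, the game classes of tuples of length at most $w$ are definable. Their number is bounded by a tower of $q+1$ exponentials of a polynomial in $n$, which is $m^{o(1)}$. An assignment occupies at most $w$ pieces, and there are $O(m)$ choices of a piece for each variable that is not fixed. ∎

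**Values.** Let $\mathcal G$ consist of all groundings $\mathit{gr}(F,\sigma)$ and their subformulas. By Lemma 3, it has at most $m^{w+1}=s^{2q(w+1)}$ members.

We construct a composition $\rho$ of $q$ restrictions, whose last grid has side $\ell=m^{k+1}/s^q=m^{k+1/2}$. We also assign to each $G\in\mathcal G$ a condition $\|G\|$ on that grid, with a support of bounded size, such that:

- **(V1)** $\|e\in x\|$ is the condition $e\in\rho(y)$, and $\|\cdot\|$ commutes with $\bot$ and $\to$.
- **(V2)** If $G=\bigvee_iG_i$, then $\|G\|$ is the disjunction of boundedly many of the $\|G_i\|$, and $\|G_i\|\to\|G\|$ is generic for every $i$.

Initially, each formula without set disjunctions has its own Boolean function as its value. At stage $j=1,\dots,q$, consider the set disjunctions of nesting depth $j$. Apply the Main Lemma to the values of their disjuncts, with $C=2q(w+1)+1$. By the union bound, one restriction works for all of them.

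Compose all earlier values with this restriction. By (G2), this preserves (V2). Give each new disjunction the value supplied by the lemma, and extend the values through $\to$. The supports remain of bounded size, because the formulas of $\Delta$ are fixed.

**Lemma 4.** *Let $G\in\mathcal G$ result from a propositional formula $H$, possibly with infinite disjunctions, by substituting formulas $G_z\in\mathcal G$ for its variables $z$. Suppose that the union $\Phi$ of the supports of the $\|G_z\|$ has at most $\ell/2$ edges. Let $H^\circ$ be the condition obtained by evaluating $H$ at the values $\|G_z\|$. Then $\|G\|\leftrightarrow H^\circ$ is generic.*

*Proof.* We use induction on $H$. Variables and $\bot$ are immediate, and implication follows from (G1). Let $H=\bigvee_iH_i$, and let $G_i$ result from $H_i$. The condition $\|G\|$ is a disjunction of boundedly many $\|G_i\|$. So $\|G\|\to H^\circ$ is generic by the induction hypothesis and (G1).

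Conversely, each $H_i^\circ\to\|G\|$ is generic by the induction hypothesis, (V2) and (G1). The supports of all these conditions lie in the union of $\Phi$ and the support of $\|G\|$. For a vertex $v$ free for that union, they all hold on $\mathcal X_v$. Therefore so does $H^\circ\to\|G\|$. ∎

*Proof of Theorem 1.* We show that $\|\mathit{gr}(F,\sigma)\|$ is generic for every line $F$ of $\Delta$ and every $\sigma$. Since the last line is $\bot$, this is a contradiction.

*Logical postulates.* Tautologies and equality axioms receive the constant value true. The axiom $F[t/X]\to\exists XF$ is covered by (V2), and modus ponens by (G1). For the quantifier rule, the value of the grounding of $\exists XF$ is a disjunction of the values of boundedly many instances. The corresponding instances of the premise have generic values, so (G1) applies.

*Members of $\Gamma$.* Each of their groundings $G$ has boundedly many variables. As a condition on the original grid, $G$ holds on $\mathcal X_v$ for all but at most two vertices $v$, so it is generic. By (G2), $G\rho$ is generic. By Lemma 4 with $H=G$, so is $\|G\|$.

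*Instances of schemata.* Suppose that $F$ results from a schema $\Psi$ by substituting formulas $\theta_P$ for its letters $P$, with $\mathit{dom}$ counted as a letter. Fix the values of the additional free variables. Let $H$ be the grounding of $\Psi$ in which the ground atoms $P(\mathbf b)$ are propositional variables. The grounding $G$ of $F$ results from $H$ by substituting the groundings $G_{P,\mathbf b}$ of $\theta_P(\mathbf b)$.

By Lemma 3, there are at most $m^{k+o(1)}$ distinct formulas $G_{P,\mathbf b}$. The union of the supports of their values therefore has at most $m^{k+o(1)}\le\ell/2$ edges, and Lemma 4 applies.

For any $y$, the value $H^\circ(y)$ is the truth value of $\Psi$ when each $P$ denotes

$$R_P=\{\mathbf b:\|G_{P,\mathbf b}\|(y)\text{ is true}\}.$$

By Lemma 3, each $R_P$ is definable with parameters in the built-in signature. If $b\notin D\cup\{1,\dots,n\}$, all atoms of $\theta_{\mathit{dom}}(b)$ are grounded to $\bot$, so its value is constantly false. Thus $R_{\mathit{dom}}$ is finite.

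Take the finite standard interpretation whose true atoms are $\mathit{stop}(b,\dots,b)$ for $b\in R_{\mathit{dom}}$. Since $\Psi$ is finitely sound, its instance formed with the definitions of the relations $R_P$ holds there. Hence $H^\circ$ is constantly true, and $\|G\|$ is generic. ∎

### A.3 Theorem 2

The integers of a model $M$ of $\mathrm{IND}$ satisfy true arithmetic. We can therefore speak of finite sets, formulas and derivations in the sense of $M$, represented by their codes. Every definable integer-valued function on an interval $\{0,\dots,b\}$ of $M$ has a code in $M$, by induction on $b$. We call this fact *coding*.

**Lemma 5.** *Let $M$ satisfy $\mathrm{IND}$ and $\mathit{Bd}(N)$, and let $q$ be a standard number. There is a definable relation $\mathit{Sat}(E;X_1,\dots,X_q)$ that obeys Tarski's truth conditions, over the symbols of $M$, for all partially ground formulas $E$ of width at most $q$ in the sense of $M$. For each sentence $F$ and all sufficiently large $q$, $F$ holds in $M$ iff $\mathit{Sat}(F^N)$ does.*

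*Proof.* We define $\mathit{Sat}$ by external induction on the quantifier depth $d\le q$. Truth of atomic formulas is definable, because there are finitely many public predicate symbols. Truth of a formula $\exists X_iE$ of depth at most $d$ is defined from the relation for depth $d-1$.

Any other formula of depth at most $d$ is a Boolean combination of formulas of these two kinds. By coding, their truth values form a truth assignment in $M$, and we evaluate the combination arithmetically. Tarski's conditions hold by construction.

Given an assignment in $M$, let $\beta$ map the variables whose values are symbols to themselves, and the other variables to their values. A subformula $G$ of $F$ holds iff $\mathit{Sat}([G]_\beta)$ does, by external induction on $G$. The atomic case uses $\mathit{Bd}(N)$ and the valid facts about the sorts and the order. The other cases use the equations defining $[\cdot]_\beta$. These are true arithmetical statements, so they hold in $M$. ∎

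*Proof of Theorem 2.* (a) Apply Lemma 5 to standard interpretations. It shows that $\mathit{Bd}\to F$ is valid iff every $F^N$ holds in all countably infinite linearly ordered structures of its signature. The claim follows from the completeness and Löwenheim–Skolem theorems.

(b) *From left to right.* Treat $N$ as a new integer constant. Fix a derivation of $F$ from $\mathrm{IND}$ and $\mathit{Bd}(N)$, omitting the initial universal quantifiers of induction instances and of the conjuncts of $\mathit{Bd}(N)$. We show that, for every value $N\ge0$, every line $G$ and every binding $\beta$, the formula $[G]_\beta$ has a derivation whose width is bounded independently of $N$ and $\beta$.

- Tautologies and the conjuncts of $\mathit{Bd}(N)$ become tautologies. Equality axioms become equality axioms or tautologies.
- An axiom $G[t/X]\to\exists XG$ becomes a tautology if $\beta t$ is not a variable. Otherwise, it becomes a tautological consequence of an axiom of the same form.
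- An induction instance for $G(I)$ becomes a Boolean combination of the formulas $[G]_{\beta[I\mapsto i]}$. Any assignment of truth values to them defines a set of standard integers, for which (3) holds. So the combination is a tautology.
- A valid built-in sentence becomes a sentence that does not depend on $N$ and holds in all infinite linear orders. It has a fixed derivation, and only finitely many such sentences are used.
- Modus ponens is preserved.
- For the quantifier rule, use the translations of the premise under all bindings of the quantified variable. There are finitely many distinct ones. Apply the same rule to the one in which the variable is mapped to itself, if there is one, and combine the results by a tautology.

Apart from the fixed derivations, these steps use no additional variables and no additional quantifier depth.

*From right to left.* Let $M$ satisfy $\mathrm{IND}$ and $\mathit{Bd}(N)$. For the given $q$, the hypothesis is a true arithmetical sentence. So $M$ contains a derivation of $F^N$ of width at most $q$. Increase $q$ if Lemma 5 requires it. By induction in $M$, every line satisfies $\mathit{Sat}$ under all assignments, for the following reasons.

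For tautologies, the truth values of the components are coded. For quantifier axioms, we use the substitution property of $\mathit{Sat}$, which follows by induction in $M$ on formulas. The equality axioms and the rules follow from Tarski's conditions. The nonlogical axioms of width at most $q$ are finitely many standard sentences, and they are true of the symbols of $M$. Thus $\mathit{Sat}(F^N)$ holds, and so does $F$. ∎

### A.4 Theorem 3

Fix a finite set of colors. There is a single *$0$-type*. A *$(j+1)$-type* is a pair $t=(t^-,t^+)$. Here $t^-$ is a $j$-type, and $t^+$ is a set of triples $(a,d,b)$, where $a,b$ are $j$-types and $d$ is a color. We write $t|j$ for the $j$-type reached from $t$ by taking first components.

The $(j+1)$-type of a colored linear order consists of its $j$-type and the set of triples given by its points. A point gives the $j$-type of the part below it, its color, and the $j$-type of the part above it.

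For a color $c$, define $t+_cu$ trivially on $0$-types, and otherwise by $(t+_cu)^-=t^-+_cu^-$ and

$$
\begin{aligned}
(t+_cu)^+={}&\{(a,d,b+_cu^-):(a,d,b)\in t^+\}\cup\{(t^-,c,u^-)\}\\
&\cup\{(t^-+_ca,d,b):(a,d,b)\in u^+\}.
\end{aligned}\tag{5}
$$

Induction on $j$ shows that $(t+_cu)+_dv=t+_c(u+_dv)$. It also shows that $t+_cu$ is the type of two orders of types $t$ and $u$ joined by a point of color $c$.

Call a set $\Sigma$ of $q$-types *closed* if it has the following property. Whenever $t\in\Sigma$, $j<q$ and $(a,d,b)\in(t|(j+1))^+$, there are $u,v\in\Sigma$ with $t=u+_dv$, $u|j=a$ and $v|j=b$.

**Lemma 6.** *Every member $t$ of a closed set $\Sigma$ is the type of a countable colored linear order.*

*Proof.* We build an increasing sequence of finite colored orders whose gaps are labeled by members of $\Sigma$. Begin with the empty order, with its one gap labeled $t$. Label each open interval, allowing the endpoints $\pm\infty$, by the sum of its gaps and points. A gap labeled $u+_dv$ may be split by a point of color $d$ into gaps labeled $u$ and $v$. By associativity, this preserves all existing labels.

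Consider an interval labeled $t'$ and a triple in $(t'|(j+1))^+$. By (5), the triple comes either from a point of the interval or from a triple of one of its gaps. In the second case, split that gap using closedness. The triple then comes from the new point. Treat all these countably many requirements in turn. In the union, induction on $j$ shows that an interval labeled $t'$ has the $j$-type $t'|j$. ∎

*Proof of Theorem 3.* Entailment implies validity, since $\mathrm{IND}$ is valid.

For the converse, note that a sentence of quantifier depth at most $q$ can be evaluated on a $q$-type. During the evaluation, we record the order and colors of the points chosen so far and the $j$-types of the gaps around them. At a quantifier, we lower $j$ by one and try all recorded points and all triples of all gaps. By induction on formulas, this evaluation agrees with truth in any colored order of that type.

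Suppose that $\mathit{Bd}\wedge\mathit{Mon}\to F$ is valid. Given $N$ and truth values $z$ for the atoms without variables, form a sentence $E_{N,z}$ from $(\mathit{Mon}\wedge\neg F)^N$. Substitute the values $z$, and replace the predicates of arity at least 2, other than comparisons, by $\bot$. The result is a sentence about colored orders, where a color is a set of unary predicates.

A countable model of $E_{N,z}$ would be infinite, so it would give a standard model of $\mathit{Bd}\wedge\mathit{Mon}\wedge\neg F$. By Lemma 6, the following arithmetical statement is therefore true:

> For all $N$ and $z$, the sentence $E_{N,z}$ evaluates to false on every member of every closed set of $q$-types.

Here $q$ depends only on $F$ and the signature.

Now suppose that $M$ satisfies $\mathrm{IND}$, $\mathit{Bd}(N)$, $\mathit{Mon}$ and $\neg F$. The values $z$ and the color of each symbol are coded in $M$. By coding and external induction on $j\le q$, the $j$-type of an open interval of symbols is a definable function of its endpoints. The same induction shows that splitting an interval at a point obeys (5).

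The set of $q$-types of all open intervals is thus coded and closed. By induction in $M$ on formulas, evaluation on types agrees with $\mathit{Sat}$. So $E_{N,z}$ evaluates to true on the type of the whole order. This contradicts the displayed statement, which holds in $M$. ∎

### A.5 Theorem 4

Every standard interpretation can be expanded to a model of $\mathrm{IND}^+$. If the interpretation is finite, the expansion satisfies $\mathit{Fin}$. This proves both right-to-left implications.

Choose $q$ such that every $F^N$ has width at most $q$ and Lemma 5 applies. Given $N\ge0$ and $K\ge1$, a *$j$-approximation* consists of

- integers $K=b_0<b_1<\dots<b_j$;
- a linearly ordered structure for the signature of $F^N$, with universe $\{0,\dots,b_j-1\}$ and an order that need not be the numerical one;
- a table giving a truth value to each subformula of $F^N$ under each assignment to $X_1,\dots,X_q$.

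The table must satisfy three conditions.

1. It is correct for atomic formulas, respects the connectives, and makes $F^N$ false.
2. If it makes $G$ true under an $X$-variant of $\sigma$, then it makes the subformula $\exists XG$ true under $\sigma$.
3. If $i<j$ and it makes $\exists XG$ true under an assignment with values below $b_i$, then it makes $G$ true under an $X$-variant with values below $b_{i+1}$.

For part (b), we also require that all arguments of true atoms, other than comparisons, be less than $K$.

**Lemma 7.** *If, for some $N$ and $K$, there are $j$-approximations for all $j$, then $F$ is false in a standard interpretation satisfying $\mathit{Bd}(N)$. With the additional requirement for part (b), that interpretation can be chosen finite.*

*Proof.* Represent the table by one $q$-ary relation for each subformula, and the segments $\{0,\dots,b_i-1\}$ by unary predicates $U_i$. By compactness, there is a countable linearly ordered structure with $|U_0|=K$ and $U_0\subsetneq U_1\subsetneq\cdots$ that satisfies the conditions for every $i$. Restrict it to $\bigcup_iU_i$, which is infinite.

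By induction on subformulas, the table is the satisfaction relation of the restricted structure. So $F^N$ is false in it. Identifying its elements with the symbols gives the required interpretation. For part (b), the symbols in its true atoms belong to the finite set $U_0$. ∎

*Proof of Theorem 4.* Assume the left-hand side of (a) or (b). By Lemma 7, the following arithmetical statement is true:

> For all $N$ and $K$, there is $j$ for which no $j$-approximation exists.

Suppose that $M$ satisfies $\mathrm{IND}^+$, $\mathit{Bd}(N)$ and $\neg F$. For (a), take $K=1$. For (b), suppose also that $M$ satisfies $\mathit{Fin}$, and take $K\ge1$ above the bound that it supplies. Use $\mathit{num}$ to identify the symbols of $M$ with its nonnegative integers. Coding now applies to definitions that contain $\mathit{num}$.

Given $b$, consider the pairs of a subformula $\exists XG$ of $F^N$ and an assignment with values below $b$. Map each pair to the least witness for $G$ according to $\mathit{Sat}$, or to 0 if there is none. This function is definable, and its domain is finite in the sense of $M$. It is therefore coded, and its values lie below some $b'>b$.

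By induction in $M$ on $j$, there is a coded sequence $K=b_0<\dots<b_j$ for which $\mathit{Sat}$ satisfies condition 3. The restrictions of the order, the predicates and $\mathit{Sat}$ to the values below $b_j$ are coded as well. They satisfy conditions 1 and 2 by Lemma 5. So $M$ has a $j$-approximation for every $j$. This contradicts the displayed statement, which holds in $M$. ∎
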